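\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\subsumes}{\sqsubseteq}
\newcommand{\feats}{\textsc{Feats}}
\newcommand{\types}{\textsc{Types}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bd}{\mathit{bd}}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Weak Off-line Parsability and the Unrolling of Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wintner and Francez showed that parsing with a weakly off-line parsable
grammar terminates if feature structures are acyclic, since subsumption
is then well-founded. Their infinite decreasing sequence of cyclic
structures unrolls a cycle into an ever longer path. We prove that, for
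weakly off-line parsable grammars with finitely many empty categories,
unrolling is the only obstacle to termination. Over a class of structures
closed under taking subgraphs and generalizing types, bottom-up parsing
with a subsumption check terminates for all such grammars iff the class
includes no unrolling sequence. Subsumption need not be well-founded on
the class. We also show that if a unary rule generalizes a given
structure, it is decidable in polynomial time whether repeating the rule
reaches a fixed point, although this may take exponentially many steps.
\end{abstract}

\section{Introduction}
A chart parser for a unification grammar discards every new item that is
subsumed by an old one. Wintner and Francez~\cite{wf} used this check to
guarantee termination for {\em weakly off-line parsable\/} grammars, in
which one string may have infinitely many categories. Their argument needs
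subsumption to be well-founded. They proved that it is well-founded for
acyclic typed feature structures (TFSs), and refuted this for cyclic ones
by the sequence whose $n$-th member is a path of $n$ arcs leading to a
loop. For cyclic TFSs they therefore fall back on strong off-line
parsability.

Well-foundedness also fails in other ways. For example, the simple cycles
of lengths $1,2,4,8,\ldots$ over one feature form a decreasing sequence.
We ask which of these failures can make a parser run forever, and show
that only the kind exhibited in~\cite{wf} can. Throughout, grammars assign
finitely many categories to the empty string, as they do when no rule has
an empty body. We prove the following.
\begin{itemize}
\item
If a bottom-up computation with a weakly off-line parsable grammar is
infinite, then there are a fixed cyclic TFS $B$ and a fixed path $\alpha$,
which can be repeated forever from the root of $B$, such that for every
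$n$ some category contains $B$ at the end of a new path $\alpha^n$. This
determines exactly the hereditary classes of TFSs over which weak off-line
parsability guarantees termination. Subsumption is not well-founded on
some of them.
\item
Every such computation contains a finite certificate, namely a sequence of
unary steps whose repetition generalizes some item forever. The
certificate can be recognized in polynomial time.
\item
If the given witness of weak off-line parsability is computable and takes
equal values on comparable categories, as the labels of a context-free
backbone do, it is decidable whether every computation on a given string
terminates.
\end{itemize}

Section~\ref{basics} fixes the terminology. Section~\ref{sequences}
studies the decreasing sequences that one rule generates, and
section~\ref{deciding} gives the polynomial test. Parsing is defined in
section~\ref{parsing}, and the termination results are derived in
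section~\ref{termination}.

\section{Feature structures and rules}
\label{basics}
We follow~\cite{carp92,wf}, except that infinite graphs are also needed.
Fix a finite set \feats\ of features and a finite lattice \types\ of
types, with least element $\bot$ and inconsistent greatest element $\top$.
No appropriateness conditions are assumed.

A {\bf graph} is a set of nodes with a typing function $\theta$ and, for
each node $q$ and feature $f$, at most one arc labeled $f$ leaving $q$. We
write $q\cdot\pi$ for the node reached from $q$ by the path
$\pi\in\feats^*$. A set of nodes is {\bf closed} if no arc leaves it. The
part of a graph $H$ that is accessible from $q$, rooted at $q$, is $H|q$.
A {\bf morphism} is a map $g$ between graphs such that
$\theta(q)\subsumes\theta(g(q))$, and $g(q\cdot f)=g(q)\cdot f$ whenever
$q\cdot f$ is defined. It is {\bf exact} at $q$ if $q$ and $g(q)$ have the
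same type and the same features.

A {\bf TFS} is a finite rooted graph whose nodes are all accessible from
the root and have types other than $\top$. $A$ {\bf subsumes} $B$
($A\subsumes B$) if there is a root-preserving morphism from $A$ to $B$.
This morphism is unique, and it is an isomorphism if it is injective and
everywhere exact. Isomorphic TFSs are identified, and $\sqsubset$ denotes
strict subsumption. $A$ {\bf contains} $B$ if there is an injective
morphism from $B$ to $A$, not necessarily preserving the root. A class of
TFSs is {\bf hereditary} if it includes every TFS contained in one of its
members.

\begin{definition}[Unrolling]
For a non-empty path $\alpha$ and a TFS $B$, let $\alpha B$ be obtained by
adding $|\alpha|$ nodes of type $\bot$ that form a path labeled $\alpha$
from a new root to the root of $B$. If $\alpha B\subsumes B$, then
$B,\alpha B,\alpha^2B,\ldots$ is an {\bf unrolling sequence}.
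\end{definition}
Such a sequence is strictly decreasing, because prefixing $\alpha$
preserves subsumption and adds nodes. Since $\alpha^nB\subsumes B$, every
path $\alpha^n$ is defined in $B$, so $B$ is cyclic. Up to types, the
sequence of~\cite{wf} is the one in which $\alpha$ is a single feature and
$B$ has a single node.

A {\bf congruence} on a graph is an equivalence relation that relates
$x\cdot f$ to $y\cdot f$ whenever it relates $x$ to $y$ and both are
defined. The quotient is a graph, in which a class has all the arcs of its
members and the join of their types. To {\bf unify} some pairs of nodes is
to take the quotient by the least congruence containing them. A morphism
that identifies the pairs factors through this quotient.

A {\bf rule} is a finite graph with a {\em head\/} node and a sequence of
{\em body\/} nodes, from which all its nodes are accessible. It is applied
to disjoint TFSs by unifying their roots with the body nodes. The
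application fails if $\top$ arises, and otherwise its result is the part
accessible from the head. Cycles are allowed. A {\bf unary rule} $u$ has a
head $\hd$ and one body node $\bd$ (possibly equal), and its result on $A$
is $u(A)$. Application is monotone: if $A\subsumes B$ and $u(B)$ is
defined, then $u(A)$ is defined and $u(A)\subsumes u(B)$, and likewise for
longer bodies. Unary rules are composed by unifying the head of one with
the body of the next and dropping the inaccessible nodes.

\begin{definition}[Divergence]
Let $u(A)\subsumes A$, so that
$A\sqsupseteq u(A)\sqsupseteq u^2(A)\sqsupseteq\cdots$. The rule $u$
{\bf converges} from $A$ if $u^{t+1}(A)=u^t(A)$ for some $t$. It
{\bf diverges} from $A$ otherwise.
\end{definition}

\section{Decreasing sequences generated by a rule}
\label{sequences}
A unary rule is the counterpart of a binary Horn clause. The iteration of
one such clause has undecidable halting and satisfiability
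problems~\cite{dlr,hw}. Positive results are known when the head and the
body of the clause match~\cite{bhw}; here the rule is arbitrary, and the
hypothesis is that $u(A)$ subsumes $A$. The idea of summarizing an
iteration by a finite graph with integer weights is due to Devienne and
Leb\`egue~\cite{dl}. Our weighted graph depends on $A$ as well as on the
rule, since a reentrancy of $A$ may reproduce itself forever.

Let $u$ be a unary rule with set of nodes $R$, and suppose that
$A_t=u^t(A)$ is defined for every $t\ge0$.

\begin{definition}[History]
Let $V_t$ be the disjoint union of $A$ and $t$ copies of $u$, where
$(s,i)$ is node $i$ of copy $s$, and let $V=\bigcup_tV_t$. Let $\rho_0$ be
the root of $A$ and $\rho_s=(s,\hd)$. The {\bf links} are the pairs
$\langle\rho_{s-1},(s,\bd)\rangle$. Unifying the links in $V_t$ yields a
graph $H_t$, and unifying them in $V$ yields the {\bf history} $H$ of $A$.
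The set of nodes of $H$ accessible from $\rho_t,\rho_{t+1},\ldots$ is
denoted by $H^t$.
\end{definition}
We call the members of $V$ {\em elements}, and write $[s,i]$ for the node
of $H$ that contains $(s,i)$. Note that $H^0=H$. Every identification, arc
and type of $H$ is already present in $H_t$ for large $t$. Hence a
morphism from a finite graph to $H$ {\em lifts\/} to $H_t$ for all large
$t$. If $A'\subsumes A$, there is an induced morphism from the history of
$A'$ to that of $A$, which preserves every $[s,i]$ and every $\rho_s$.

\begin{lemma}
\label{lemma:history}
$H_t|\rho_t=A_t$, and $H^t$ is the history of $A_t$, with $[t+s,i]$ in the
role of $[s,i]$. The natural morphism $H_t\rightarrow H$ maps the nodes
outside $A_t$ injectively to nodes outside $H^t$.
\end{lemma}
\begin{proof}
Add some or all of the later copies of $u$ to $H_t$. The new links lie in
the closed set formed by these copies and $H_t|\rho_t$, so unifying them
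affects this set only. With one copy this gives the first claim by
induction. With all the copies it gives the others.
\end{proof}

For a closed set $K$ in a graph $H$, let $H/K$ be obtained by replacing
$K$ with one node, which has type $\top$ and a loop for every feature.
(This node is isolated if $K$ is empty.) Such graphs serve only as targets
of morphisms. For $K=\emptyset$, the next lemma says that information
which the iteration would eventually add to $A$ can be supplied in advance
without affecting the late members of the sequence.

\begin{lemma}
\label{lemma:transfer}
Let $K$ be a finite closed subset of $\bigcap_tH^t$. Let $X$ be a TFS for
which every $u^t(X)$ is defined, and suppose that some morphism
$X\rightarrow H/K$ maps the root to $\rho_0$. Then for all large $t$,
$A_t$ has a closed subset $K_t$ that the natural morphism maps
isomorphically onto $K$, and there is a root-preserving morphism
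$u^t(X)\rightarrow A_t/K_t$.
\end{lemma}
\begin{proof}
For large $t$ the inclusion of $K$ in $H$ lifts to $H_t$. Its image $K_t$
is closed and isomorphic to $K$, since the natural morphism undoes the
lifting. By lemma~\ref{lemma:history}, $K_t\subseteq A_t$. As $X$ is
finite, for large $t$ the given morphism lifts to $H_t/K_t$, still mapping
the root to $\rho_0$. Map the first $t$ copies of $u$ to $H_t/K_t$ in the
natural way. Together these maps identify the links of the first $t$
applications of $u$ to $X$, so they factor through the unification of
these links. Restrict the resulting morphism to the part accessible from
$\rho_t$.
\end{proof}

From now on assume that $u(A)\subsumes A$. Since $H^1$ is the history of
$A_1$, this subsumption induces a morphism $h:H^1\rightarrow H$, the
{\bf shift}, with
\[
h[s+1,i]=[s,i],\qquad h(\rho_{s+1})=\rho_s .
\]
The domain of $h^r$ is closed and includes $H^r$. Let $N=|V_1|$ and let
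$O$ be the image of $V_1$ in $H$. By lemma~\ref{lemma:history},
$O\cap H^1$ is the image of $A_1$, which $h$ maps into the image of $A$.
Thus every orbit $x,h(x),h^2(x),\ldots$ enters $O$ and stays there as long
as it is defined.

Let $P$ be the set of {\bf periodic} nodes, those with $h^r(x)=x$ for some
$r>0$. It is a closed subset of $O$, and $h$ restricts to an automorphism
of $P$, being a morphism of finite order there. The {\bf level} $\ell(x)$
is the number of $r\ge0$ for which $h^r(x)$ is defined and not periodic.
It is finite, and at most $N$ on $O$. The shift lowers every positive
level by one.

The {\bf track} of $i\in R$ is the sequence $[1,i],[2,i],\ldots$; we often
refer to it as $i$. If it lies in $P$, it is {\bf finite}. Otherwise it is
{\bf infinite}: its nodes are non-periodic from some point on, and then
$\ell[s,i]=s-c_i$ for an integer {\bf offset} $c_i$. If two infinite
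tracks share their node of level $n+1$, for large $n$, then by applying
$h$ they share their node of level $n$. So the partition of the infinite
tracks according to their nodes of level $n$ is eventually independent of
$n$. Call its parts {\bf bundles}. There is therefore an $n_0>N$ such that
for $n\ge n_0$ the nodes of level $n$ are exactly the sets
\[
x(a,n)=\{(c_i+n,i)\mid i\in a\},\qquad a\mbox{ a bundle}.
\]
These nodes are {\bf regular}; all but finitely many nodes of $H$ are
regular. The type and the features of $x(a,n)$ depend on $a$ only.

\begin{definition}[Bundle graph]
The vertices of the {\bf bundle graph} $\Gamma$ are the bundles. For every
arc of $u$ labeled $f$ from $i$ to $j$, where both tracks are infinite,
$\Gamma$ has an arc labeled $f$ of {\bf weight} $c_i-c_j$ from the bundle
of $i$ to the bundle of $j$.
\end{definition}
An arc from $a$ to $b$ with label $f$ and weight $d$ means that
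$x(a,n)\cdot f=x(b,n+d)$ whenever $n,n+d\ge n_0$. All the other features
of $x(a,n)$ lead into $P$.

\begin{theorem}
\label{thm:rule}
Let $u(A)\subsumes A$. Then $u$ diverges from $A$ iff $\Gamma$ has a cycle
of negative weight. In that case there is an unrolling sequence, each
member of which is contained in $u^t(A)$ for all large $t$.
\end{theorem}
\begin{proof}
Suppose that no cycle is negative, so that the weights of walks in
$\Gamma$ are bounded below. Either the track of $\hd$ is finite or
$\ell(\rho_t)$ tends to infinity. In both cases, for large $t$ every node
accessible from $\rho_{t+1}$ is periodic or has level above $n_0$. On such
nodes $h$ is injective and exact, so it is an isomorphism from
$H|\rho_{t+1}$ to $H|\rho_t$. Follow the natural morphism
$A_t\rightarrow H|\rho_t$ by the inverse of this isomorphism. We obtain a
morphism from $A_t$ to the history $H^{t+1}$ of $A_{t+1}$, mapping root to
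root. By lemma~\ref{lemma:transfer} with $K=\emptyset$,
$u^r(A_t)\subsumes u^r(A_{t+1})$ for some $r$. Hence $u$ converges.

Now suppose that $\Gamma$ has a negative cycle. Choose a simple one,
through a bundle $a$, with label $\alpha$ and weight $-D$. Take $n$ so
large that the path $\alpha$ from $x=x(a,n)$ meets regular nodes only.
Then $x\cdot\alpha=h^D(x)$. If $x\cdot\pi$ is defined, it lies in the
domain of $h^D$, which is closed, and
\[
h^D(x\cdot\pi)=h^D(x)\cdot\pi=x\cdot\alpha\pi .
\]
By induction, $x\cdot\alpha^r\beta$ is defined and equals
$h^{rD}(x\cdot\beta)$ for every $r$ and every prefix $\beta$ of $\alpha$.
So the infinite path $\alpha\alpha\cdots$ from $x$ stays within $|\alpha|$
orbits and visits finitely many nodes. Let $B$ consist of its nodes and
arcs, with root $x$ and all types changed to $\bot$. The map $h^D$ sends
$B$ into $B$ and $x$ to $x\cdot\alpha$, so $\alpha B\subsumes B$.

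The path $\alpha^r$ leads from $x(a,n+rD)$ to $x$. Its nodes before $x$
are $x(a,n+eD)\cdot\beta$, where $1\le e\le r$ and $\beta$ is a proper
prefix of $\alpha$. Such a node is regular, belongs to the bundle of
$x\cdot\beta$, and has level $\ell(x\cdot\beta)+eD$. Different prefixes
give different bundles, as the cycle is simple, so these nodes are
distinct. They lie outside $B$, because a regular node of $B$ in the
bundle of $x\cdot\beta$ has level at most $\ell(x\cdot\beta)$. We thus
have an injective morphism $\alpha^rB\rightarrow H$.

Its image is accessible from $x(a,n+eD)$ for all $e\ge r$, and so lies in
every $H^t$. For large $t$ the morphism lifts to $H_t$, and by
lemma~\ref{lemma:history} the lifted image lies in $A_t$. Hence $A_t$
contains $\alpha^rB$ for all large $t$. In particular the sizes of the
$A_t$ are unbounded, and $u$ diverges.
\end{proof}

A grammar has several rules, and they might produce an infinite decreasing
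sequence together although each of them converges. Arbitrary monotone maps
can do so: on a chain $Z_0\sqsupset Z_1\sqsupset\cdots$, let one map round
the index up to an even number and another round it up to an odd number.
The following lemma shows that rules cannot.

\begin{lemma}
\label{lemma:restart}
Let $u$ be a unary rule and let
$Z_0\sqsupset u(Z_0)\sqsupseteq Z_1\sqsupset u(Z_1)\sqsupseteq
Z_2\sqsupset\cdots$ be an infinite sequence. Then $u$ diverges from some
$Z_m$.
\end{lemma}
\begin{proof}
Assume that $u$ converges from each $Z_m$, to the fixed point $B_m$. By
monotonicity $Z_{m+r}\subsumes u^r(Z_m)$. Passing to a subsequence, we may
therefore assume that $B_{m+1}\sqsubset Z_{m+1}\subsumes B_m$ for all $m$.
Consider the induced morphism from the history of $B_{m+1}$ to that of
$B_m$. A track that is infinite for $B_m$ is infinite for $B_{m+1}$. Two
such tracks that share a bundle for $B_{m+1}$ share one for $B_m$, with
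the same difference of offsets. As $R$ is finite, the bundles are
eventually constant. So there are TFSs
\[
B'\sqsubset X\subsumes B
\]
such that $B$ and $B'$ are fixed points with the same bundles, and
$u^t(X)=B'$ for large $t$. Let $H,h,P$ belong to $B$ and $H',h',P'$ to
$B'$. We show that the subsumption morphism $g:B'\rightarrow X$ is an
isomorphism, which is a contradiction.

Since $B$ is a fixed point, $h$ is an isomorphism from $H^1$ to $H$, and
it maps $H^{t+1}$ onto $H^t$. Consequently $P\subseteq H^t$ for all $t$.
Being injective, $h$ maps no non-periodic node into $P$, so the other
nodes of $H^t$ have levels above $t$. The same holds for $H'$.

The bundles and the differences of offsets within them agree. Hence a node
of $H$ of sufficiently high level is, as a set of elements, also a node of
$H'$. For large $t$, map $H|\rho_t$ to $H'/P'$ by sending these nodes to
themselves and the periodic nodes to the collapsed node. This is a
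morphism, since the same tracks are finite in both histories, and it
preserves $\rho_t$. Precede it by the natural morphism
$B=u^t(B)\rightarrow H|\rho_t$ and follow it by $h'^t$, which preserves
$P'$. The result is a morphism $B\rightarrow H'/P'$ that maps the root to
$\rho_0$.

Apply lemma~\ref{lemma:transfer} to this morphism. For some $r$ it yields
a closed subset $K$ of $u^r(B')=B'$ and a root-preserving morphism
$B=u^r(B)\rightarrow B'/K$. Let $\nu:B'\rightarrow H'$ be the morphism
that maps the root to $\rho_0$. It is the natural morphism
$u^r(B')\rightarrow H'$ followed by $h'^r$, so it maps $K$ isomorphically
onto $P'$. We examine $g$ outside $K$ and on $K$.
\begin{itemize}
\item
By uniqueness of root-preserving morphisms, the composition
$B'\rightarrow X\rightarrow B\rightarrow B'/K$ is the map that collapses
$K$. Hence $g$ is exact at every node outside $K$, and identifies no such
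node with any other node.
\item
Let $\hat g$ be the morphism induced by $g$ from $H'$ to the history $H''$
of $X$. If $u^t(X)=B'$, then $\hat g$ restricts to an isomorphism from
$H'^t$ to $H''^t$, by lemma~\ref{lemma:history}. Since $P'\subseteq H'^t$,
the map $\hat g\circ\nu$ is injective and exact on $K$. This map is also
$g$ followed by the natural morphism $X\rightarrow H''$. Hence $g$ is
injective and exact on $K$.
\end{itemize}
Thus $g$ is injective and everywhere exact.
\end{proof}

\section{Deciding divergence}
\label{deciding}
Waiting for a fixed point can be slow, even without cycles. Let $A$
consist of $m+1$ nodes of type $\bot$ in a row, with two features $f_0$
and $f_1$ leading from each node to the next. Let $u$ be the most general
rule in which $\hd\cdot f_0^m$ is defined and
\[
\hd\cdot f_0^{\,j}f_1=\bd\cdot f_1^{\,j}f_0\qquad(0\le j<m).
\]
It has $O(m)$ nodes, and $u(A)\subsumes A$. Read the paths of length $m$
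as binary numerals, least significant digit first. The rule moves the leaf
at position $n<2^m-1$ to position $n+1$ and puts a new leaf at position
$0$. So $u^t(A)$ has $\min(t+1,2^m)$ leaves. The rule converges, by the
well-foundedness theorem of~\cite{wf}, but needs at least $2^m-1$ steps.

\begin{theorem}
\label{thm:poly}
Given a unary rule $u$ and a TFS $A$, possibly cyclic, with
$u(A)\subsumes A$, it is decidable in polynomial time whether $u$ diverges
from $A$.
\end{theorem}
\begin{proof}
We compute $\Gamma$, up to adding a constant to the offsets of each
bundle. This does not change the weights of cycles, so
theorem~\ref{thm:rule} and the Bellman--Ford algorithm finish the proof.

Call a node $x$ of $H$, and each of its elements, {\bf mortal} if some
$h^r(x)$ is undefined, and {\bf immortal} otherwise. The immortal nodes
form a closed set. A track is entirely mortal or entirely immortal, and
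mortal tracks are infinite. Since the domain of $h^r$ is closed, the level
does not decrease along an arc between mortal nodes. Since $P$ is closed,
it does not increase along an arc between immortal nodes.

\smallskip\noindent{\em Step 1: the mortal tracks.}
Let $h_1$ be the partial map on $H_1$ with domain $A_1$ given by
$A_1\rightarrow A\rightarrow H_1$. The natural morphism $H_1\rightarrow H$
carries $h_1$ to $h$. By lemma~\ref{lemma:history}, $h_1$ is defined at a
node iff $h$ is defined at its image. Following the orbit of $(1,i)$ in
$H_1$ for $N$ steps therefore tells whether $i$ is mortal. If it is, we
also obtain $c_i=1-\ell[1,i]$, and $-N<c_i\le0$.

\smallskip\noindent{\em Step 2: their bundles.}
For $n>N$, the mortal elements of level $n$ are the pairs $(c_i+n,i)$, one
for each mortal track. Let $\equiv_n$ relate two mortal tracks if these
elements are identified in $H$. Applying $h$ shows that $\equiv_{n+1}$
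refines $\equiv_n$.

The congruence defining $H$ is generated from the links by the laws of
equivalence and by passing along equally labeled arcs. Identified elements
have equal levels. An arc of $V$ that enters a mortal element of level
$n>2N$ comes from a mortal element of level $n-d$, where $0\le d<N$.
Hence, for $n>2N$, $\equiv_n$ is the least equivalence $E$ on mortal
tracks such that:
\begin{itemize}
\item
$\hd\mathrel{E}\bd$, if these tracks are mortal;
\item
$i'\mathrel{E}j'$ whenever $i'=i\cdot f$ and $j'=j\cdot f$ are mortal,
$c_i-c_{i'}=c_j-c_{j'}=d$, and either $d=0$ and $i\mathrel{E}j$, or $d>0$
and $i\equiv_{n-d}j$.
\end{itemize}
Thus $\equiv_n$ is a fixed function of the preceding $N$ relations. If
$N+1$ consecutive relations are equal, so are all the later ones. There
are fewer than $N$ proper refinements, so for $n=N^2+N+1$ the classes of
$\equiv_n$ are the mortal bundles. A mortal node of level $n$ lies outside
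$H^n$, and its elements lie in $V_n$. By lemma~\ref{lemma:history},
$\equiv_n$ can be read from $H_n$, which is computable in polynomial time.

\smallskip\noindent{\em Step 3: unification with offsets.}
This step uses a familiar device; compare~\cite{dl} and the treatment of
semi-unification in~\cite{kmns}. Take one copy of $u$ for every integer
$s$. Let $\approx$ be the least congruence on their union such that
\[
(s-1,\hd)\approx(s,\bd),\qquad (c_i+s,i)\approx(c_j+s,j)
\]
for all $s$ and all $i,j$ in a common mortal bundle. It is invariant under
translation of $s$. Each pair in $\approx$ has a finite derivation, so
\begin{equation}
\label{eq:sound}
(s,i)\approx(s',j)\quad\mbox{implies}\quad[s+t,i]=[s'+t,j]
\mbox{ for all large }t.
\end{equation}
Call $i$ {\em torsion\/} if $(s,i)\approx(s',i)$ for some $s\neq s'$. The
other nodes of $u$ fall into {\em blocks}, with offsets $d_i$, such that
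$(s,i)\approx(s',j)$ iff $i$ and $j$ share a block and $s-d_i=s'-d_j$.

To compute these data, start with unmarked singleton blocks and zero
offsets. Each family of generators, and each pair of equally labeled arcs
leaving an unmarked block, imposes an equation $(s,i)\approx(s+e,j)$ for
all $s$. If $i$ and $j$ lie in different unmarked blocks, merge the
blocks, translating the offsets of one. If they lie in one block and
$e\neq d_j-d_i$, mark it. If one of their blocks is marked, mark the
other. Also mark every block entered by an arc from a marked one. These
inferences are sound when `marked' is read as `torsion'. When none
applies, putting all the marked elements in one class gives a congruence
that contains the generators, so nothing has been missed. There are fewer
than $N$ merges, and each raises the largest absolute offset from $z$ to
at most $5z+N$. So the numbers have $O(N)$ bits.

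\smallskip\noindent{\em Step 4: the remaining finite tracks.}
Form a weighted graph on the blocks as in the definition of $\Gamma$,
using the offsets $d_i$. By~(\ref{eq:sound}), each block is mortal or
immortal as a whole. Delete every block that is accessible from a cycle of
immortal blocks of positive weight; this takes polynomial time. We claim
that the remaining blocks are the bundles. By~(\ref{eq:sound}), $c_i-d_i$
is then constant on each of them, and we have the required graph.

Let $T\subseteq R$ consist of the torsion nodes and the deleted blocks. It
is closed. Torsion tracks are finite by~(\ref{eq:sound}). If the block of
an immortal $i$ lies on a cycle with label $\alpha$ and weight $D>0$, then
$[s,i]\cdot\alpha=[s+D,i]$ for large $s$. Levels of immortal nodes do not
increase along arcs, so $i$ is finite. Finiteness spreads within blocks
and along arcs. Hence all the tracks in $T$ are finite, and in particular
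immortal. The mortal blocks are the mortal bundles, by~(\ref{eq:sound})
and the choice of generators.

It remains to treat the undeleted immortal blocks. They carry no positive
cycle, so their offsets can be translated to make every arc between them
have weight at most $0$. For an integer $M$, let $J\subseteq V$ consist of
the immortal elements of $A$, all $(s,i)$ with $i\in T$, and all immortal
$(s,i)$ with $i\notin T$ and $s-d_i\le M$. Then $J$ is closed. Only
finitely many elements belong to mortal nodes that are not regular. Choose
$M$ so large that $J$ includes their immortal successors, as well as the
immortal elements of $V_1$.

Define an equivalence $\cong$ on $V$ as follows: $J$ is one class; mortal
elements are related if they are identified in $H$; and the other elements
are related according to $\approx$. On immortal elements of the form
$(s,i)$, $\approx$ implies $\cong$. So $\cong$ contains the links, the
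first one by the choice of $M$ if it is immortal. To see that $\cong$ is a
congruence, let $x\cong y$ have successors $x',y'$ by the same feature.
\begin{itemize}
\item
If $x,y\in J$, then $x',y'\in J$.
\item
If $x,y$ are immortal and outside $J$, then $x',y'$ are immortal and
$x'\approx y'$.
\item
If $x,y$ are mortal, then $x',y'$ are identified in $H$, which suffices if
they are mortal too. Otherwise, either the node of $x$ and $y$ is regular,
so that $x\approx y$ and $x'\approx y'$, or it is not, and $x',y'\in J$.
\end{itemize}
Hence $\cong$ includes the congruence that defines $H$. It follows that
the undeleted immortal tracks are infinite, and that two of them share a
bundle only if they share a block. The converse follows
from~(\ref{eq:sound}).
\end{proof}

\section{Parsing}
\label{parsing}
A {\bf grammar} consists of a finite set of rules, a finite lexicon that
assigns TFSs to words, and a start TFS.

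\begin{definition}[Categories]
A lexical entry is a {\bf category} of its word. The result of applying a
rule to categories of strings $v_1,\ldots,v_m$ ($m\ge0$) is a category of
$v_1\cdots v_m$. There are no other categories.
\end{definition}
Categories are thus the most general root labels of derivation trees. A
string is in the language if one of its categories unifies with the start
TFS. {\em We assume that the empty string has finitely many categories.}
Unify all but one of the body nodes of a rule with such categories, and if
this succeeds, drop the nodes inaccessible from the head and the remaining
body node. The finitely many unary rules obtained in this way are the
{\bf steps} of the grammar. If no rule has an empty body, they are just
the unary rules of the grammar.

\begin{definition}[Computations]
Fix a string $w_1\cdots w_n$. An {\bf item} is a triple $[i,A,j]$, where
$A$ is a category of $w_{i+1}\cdots w_j$; its {\bf span} is $(i,j)$. A
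{\bf computation} is a sequence of items such that each is lexical or is
obtained by a specified rule from specified earlier items with adjacent
spans, and none is subsumed by an earlier item with the same span.
\end{definition}
This covers bottom-up parsing with any agenda, whether or not old items
are deleted when more general ones arrive. We omit the active items
of~\cite{wf}, since finitely many complete items yield finitely many
active ones in bottom-up parsing. By monotonicity, a finite computation
that cannot be extended subsumes every category of every substring, and so
decides membership.

\section{Termination of parsing}
\label{termination}
Off-line parsability goes back to Kaplan and Bresnan~\cite{lfg}.
Shieber~\cite{shieber92} expressed it by a function of finite range, which
must distinguish the structures along a chain of unary steps. Wintner and
Francez~\cite{wf} require it to distinguish incomparable ones only. Other
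variants restrict the size or the shape of derivations~\cite{tt,jfw};
Jaeger, Francez and Wintner~\cite{jfw} compare them and show that several
are undecidable. We know of no earlier work that extends the termination
theorem for the weak condition beyond well-founded subsumption.

\begin{definition}[Weak off-line parsability]
A grammar is {\bf weakly off-line parsable} if there is a function $F$ on
TFSs with finite range, a {\bf witness}, with the following property. If
$B$ is obtained from a category $A$ by a sequence of steps and
$F(A)=F(B)$, then $A\subsumes B$ or $B\subsumes A$.
\end{definition}
This is the condition of~\cite{wf} applied to most general structures, as
in the example that concludes that paper, and without the requirement
$F(A)\subsumes A$. Both changes can only admit more grammars.

A {\bf loop} in a computation is a sequence of items
$[i,Z_0,j],\ldots,[i,Z_p,j]$, with $i<j$ and $p>0$, such that each was
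obtained from the previous one by a step and $Z_p\subsumes Z_0$. It is
{\bf divergent} if the composition of its steps diverges from $Z_0$. It is
{\bf simple} if $F(Z_0),\ldots,F(Z_{p-1})$ are distinct.

\begin{theorem}
\label{thm:main}
Let $G$ be weakly off-line parsable, with finitely many empty categories.
Every infinite computation with $G$ has a simple divergent loop.
Consequently there are a substring of its input and an unrolling sequence,
each member of which is contained in some category of that substring.
\end{theorem}
\begin{proof}
Choose a shortest span that has infinitely many items. It is not empty.
Finitely many of its items are lexical or are obtained from items with
shorter spans only. Each of the others is obtained by a step from an
earlier item with the same span. There are finitely many steps, so by
K\"onig's lemma the computation has an infinite subsequence
$Y_0,Y_1,\ldots$ with this span, in which each TFS is obtained from the
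previous one by a step. If $s<t$ and $F(Y_s)=F(Y_t)$, the two are
comparable, and $Y_s\subsumes Y_t$ is excluded by the subsumption check.
Hence $Y_t\sqsubset Y_s$.

Let $F$ have $k$ values, and cut the subsequence into segments of $k+1$
members. In each segment take the first value of $F$ to be repeated, and
the steps between its first two occurrences. Infinitely many segments give
the same value and the same steps. Let $u$ be the composition of these
steps, and let $Z_m$ be the first occurrence in the $m$-th such segment.
Then $Z_0\sqsupset u(Z_0)\sqsupset Z_1\sqsupset u(Z_1)\sqsupset\cdots$. By
lemma~\ref{lemma:restart}, $u$ diverges from some $Z_m$, which gives a
simple divergent loop. All the TFSs $u^t(Z_m)$ are categories of the same
substring, and theorem~\ref{thm:rule} applies to them.
\end{proof}

\begin{corollary}
\label{cor:classes}
For a hereditary class $\cal C$ of TFSs the following are equivalent:
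\begin{enumerate}
\item
Every computation terminates, for every weakly off-line parsable grammar
with finitely many empty categories whose categories all lie in $\cal C$.
\item
$\cal C$ includes no unrolling sequence.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that (2) implies (1). If $\cal C$ includes
the unrolling sequence $B,\alpha B,\ldots$, take one word with the entry
$B$ and the single rule $\hd\cdot\alpha=\bd$. The categories are the TFSs
$\alpha^nB$. They form a chain, so a constant function is a witness, and
they are the successive items of an infinite computation.
\end{proof}

The acyclic TFSs satisfy (2), which recovers the termination theorem
of~\cite{wf} for these grammars. So do the TFSs in which no node is
entered by two arcs with the same label, such as doubly linked lists and
rings. Indeed, in $\alpha B$ the root has no incoming arc and $\alpha$ can
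be repeated forever from it, so the map $q\mapsto q\cdot\alpha$ is not
injective. This class includes the cycles of lengths $1,2,4,\ldots$, so
termination holds although subsumption is not well-founded. Trees in which
every daughter points back to its mother are harmless too. If $\alpha^2$
labels a path without repeated nodes in such a tree, then $\alpha$ only
ascends or only descends, and cannot be repeated forever.

When nothing is known about the categories, the parser can compare each
new item with its ancestors, in the manner of Karp and Miller~\cite{km},
and test every loop it finds by theorem~\ref{thm:poly}. The cost is
polynomial in the size of the grammar and of the computation so far, and
no witness has to be supplied. By theorem~\ref{thm:main}, this parser
halts on every input, for every weakly off-line parsable grammar with
finitely many empty categories. It either decides membership or reports a
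divergent loop. In the second case membership is left open.

A divergent loop need not by itself make the computation infinite, since
its later items may be subsumed by other ones. With a backbone, it does
show that some computation is infinite. Call a witness {\bf separating} if
it takes equal values on comparable categories. This is the case when
every category has a major category label, different labels are
incomparable types, and $F$ returns the label.

\begin{theorem}
Given a grammar with finitely many empty categories, a program for a
separating witness of its weak off-line parsability, and a string $w$, it
is decidable whether every computation on $w$ terminates.
\end{theorem}
\begin{proof}
Explore the finitely branching tree of finite computations, without
extending those that have a simple divergent loop. By
theorem~\ref{thm:main} and K\"onig's lemma the search ends, and if it
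finds no such loop then every computation terminates.

Suppose that it finds one, $Z_0,\ldots,Z_p$. Keep only $Z_p$ and the items
on which it depends. This is still a computation, and its last item is
$Z_p$. Repeat the steps of the loop cyclically to obtain
$Z_{p+1},Z_{p+2},\ldots$. By monotonicity these are defined and
$Z_{s+p}\subsumes Z_s$, so $F(Z_{s+p})=F(Z_s)$. We claim that they all
pass the subsumption check, so that the computation is infinite.

Assume that $Z_t$, with $t>p$, is subsumed by an earlier item $Y$ with the
same span. Let $1\le r\le p$ be congruent to $t$ modulo $p$. Then
$Y\subsumes Z_t\subsumes Z_r$, and $Z_r$ passed the check, so $Y$ does not
precede $Z_r$. Thus $Y=Z_s$ for some $r\le s<t$. As $F$ is separating,
$F(Z_s)=F(Z_t)$, and as the loop is simple, $p$ divides $t-s$. Therefore
$Z_s\subsumes Z_t\subsumes Z_{s+p}\subsumes Z_s$. The sequence is then
periodic from $Z_s$ on, contradicting divergence.
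\end{proof}

We do not know whether the last theorem holds for arbitrary witnesses. Nor
do we know whether theorem~\ref{thm:main} has an analogue when the empty
string has infinitely many categories; a rule can then combine two growing
items with the same span, and the reduction to finitely many unary rules
is lost.

\end{document}
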